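# MDI importances of random forests with K > 1: sharp thresholds for approximating Shapley values

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mean Decrease of Impurity (MDI) importances of totally randomized trees are known to be Shapley values. Random forests, however, let $K>1$ variables compete for each split. We extend the correspondence to every $K$, with error bounds of optimal order. Let $r$ of the $p$ inputs be relevant, and put $\lambda=(K-1)(r-1)/(p-1)$. Under a generic faithfulness condition, the worst-case gap between normalized MDI and Shapley values has order $\min(1,\lambda)$ for one variable and $\min(1,\lambda\sqrt r)$ for the whole vector. The largest fraction of its Shapley value that a variable can lose has order $\min(1,\lambda r)$. For $K=\sqrt p$, these three errors vanish exactly when $r=o(p^{1/2})$, $o(p^{1/3})$ and $o(p^{1/4})$, respectively. We also determine the optimal order for local MDI.

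## 1 Motivation

MDI importances come for free with a random forest (Breiman, 2001), while Shapley values have an axiomatic justification. Building on Louppe et al. (2013), Sutera et al. (2021) proved that the two coincide for categorical variables, infinite samples and infinite forests, provided that each split variable is chosen at random ($K=1$). They also showed that the Shapley axioms can fail for $K>1$, because strong variables mask weak ones. Since forests are usually grown with $K$ near $\sqrt p$, it matters how large this failure can be.

We answer this question up to absolute constants. We first bound the gap between MDI and Shapley values for any rule of variable selection and any distribution (Section 3.1). The theorem of Sutera et al. is a case where this bound is zero. We then apply the bound to random forests (Section 3.2) and prove matching lower bounds for all $p$, $r$ and $K$ (Section 3.3). Section 4 treats local importances, and Section 5 compares the results with earlier work. Proofs are in Appendix A.

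## 2 Background

The inputs $V=\{X_1,\dots,X_p\}$, $p\ge2$, and the output $Y$ take finitely many values. We identify variables with their indices, measure entropy in bits, and assume $I:=I(Y;V)>0$.

**Game theory and Shapley value.** Given a game $v$ and an order of the players, the marginal contribution of $m$ is $v(S_m\cup\{m\})-v(S_m)$, where $S_m$ is the set of predecessors of $m$. The Shapley value of $m$ is the mean of this quantity under a uniformly random order (Shapley, 1953). We write $\phi=(\phi_m)$ for the Shapley values of $v(S)=I(Y;X_S)$.

**Feature relevance.** A node $t$ is a sequence of conditions $X_i=x_i$ on distinct variables, with probability $P(t)>0$. The other variables are *unused* at $t$. We attach to $t$ the monotone game
$$v_t(S)=P(t)\,I(Y;X_S\mid t).$$
A variable is *relevant at $t$* if it is not a null player of $v_t$. Let $R(t)$ be the set of these variables and $n(t)=|R(t)|$. At the root this is the usual notion of relevance, and we write $r=n(\text{root})$. The *gain* of $i$ is $g_i(t)=v_t(\{i\})$, and the *remaining information* is $J(t)=v_t(V)$.

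**Decision trees and forests.** Splitting $t$ on $i$ creates a set $C_i(t)$ of children, one for each possible value of $X_i$. A *rule* $q$ splits $t$ on the unused variable $i$ with probability $q_i(t)$. It may depend on the data distribution in any way. A branch ends when $R(t)=\emptyset$, since further splits would change no importance.

The *$K$-rule* draws $K$ of the $p$ variables uniformly without replacement and splits on the unused candidate with the largest gain. Ties are broken arbitrarily, and the draw is repeated if no candidate is unused. Appendix C covers the variant that draws only among unused variables.

**Mean decrease impurity importance.** Let $T$ be the set of interior nodes of a random tree grown with $q$, and let $i_t$ be the variable split at $t$. For an infinite sample and an infinite forest,
$$\mathrm{Imp}^q_m=\mathbb E\sum_{t\in T:\ i_t=m}g_m(t).$$
We write $\mathrm{Imp}^K$ for the $K$-rule. Theorem 1 of Sutera et al. (2021) states that $\mathrm{Imp}^1=\phi$.

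## 3 When global MDI importances are close to Shapley values

### 3.1 Arbitrary randomized trees

Let $Q(t)=\sum_{i\in R(t)}q_i(t)$ and $\bar q(t)=Q(t)/n(t)$. The *imbalance* of $q$ at $t$ is
$$\varepsilon(t)=\max_{i\in R(t)}\left|\frac{q_i(t)}{\bar q(t)}-1\right|,$$
with $\varepsilon(t)=0$ if $Q(t)=0$. It vanishes when $n(t)=1$.

**Theorem 1 (Stability).** *Take any distribution, any rule, and numbers $\varepsilon_n\ge0$ such that $\varepsilon(t)\le\varepsilon_{n(t)}$ at all interior nodes. With sums and products over $2\le n\le r$, and for every $m$:*

- *(a) $|\mathrm{Imp}^q_m-\phi_m|\le I\sum 2\varepsilon_n/n$. If the inputs are independent, the same bound holds for $\|\mathrm{Imp}^q-\phi\|_1$.*
- *(b) $\|\mathrm{Imp}^q-\phi\|_1\le I\,(2\sum\varepsilon_n^2)^{1/2}$.*
- *(c) $\phi_m\prod(1-\varepsilon_n)_+\le \mathrm{Imp}^q_m\le\phi_m\prod(1+\varepsilon_n)$.*

In particular, MDI importances are exactly Shapley values whenever the variables relevant at a node are equally likely to be selected there. The bounds do not involve the alphabet sizes or the depth of the trees. The main step of the proof identifies $\mathrm{Imp}^q/I$ with the exit law of a random walk down the tree.

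### 3.2 Non totally randomized trees

**Definition 1.** A distribution is *faithful* if $g_i(t)>0$ for every node $t$ and every $i\in R(t)$.

Almost every law of $(X_1,\dots,X_r,Y)$, completed with independent noise variables, is faithful. So are all naive Bayes models, and all monotone binary classification models with independent inputs (Example 1 in Appendix B). Put
$$\kappa=\frac{K-1}{p-1},\qquad \lambda=\kappa\,(r-1).$$
Thus $\lambda$ is the mean number of relevant competitors that a relevant candidate meets at the root.

**Theorem 2 (MDI and Shapley values for every $K$).** *Suppose that $K=1$ or that the distribution is faithful. For every $m$:*

- *(a) $|\mathrm{Imp}^K_m-\phi_m|\le 2\lambda I$. If the inputs are independent, then $\|\mathrm{Imp}^K-\phi\|_1\le2\lambda I$.*
- *(b) $\|\mathrm{Imp}^K-\phi\|_1\le\lambda\sqrt r\, I$.*
- *(c) $(1-\lambda r/2)\,\phi_m\le\mathrm{Imp}^K_m\le e^{\lambda r/2}\,\phi_m$.*

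For instance, let $p=10^6$, $K=10^3$ and $r=10$. For every faithful distribution, each MDI importance is then within $5\%$ of the corresponding Shapley value, however small that value is.

Faithfulness cannot be dropped when $K>1$. Example 2 shows this, and gives versions of (a) and (b) with an extra term that hold for all distributions.

### 3.3 The bounds have optimal order

**Theorem 3 (Sharpness).** *There is an absolute constant $c_0>0$ with the following property. For all $2\le r\le p$ and $2\le K\le p$, each statement below holds for some faithful distribution with binary inputs and exactly $r$ relevant variables.*

- *(a) The inputs are independent, and $|\mathrm{Imp}^K_m-\phi_m|\ge c_0\min(1,\lambda)\,I$ for some $m$.*
- *(b) $\|\mathrm{Imp}^K-\phi\|_1\ge c_0\min(1,\lambda\sqrt r)\,I$.*
- *(c) $\mathrm{Imp}^K_m\le e^{-\lambda r/16}\phi_m$ for some $m$ with $\phi_m>0$.*

*Moreover, along any sequence with $\lambda\sqrt r\to\infty$, there are such distributions in which one group of variables receives a fraction $1-o(1)$ of the total MDI and a fraction $o(1)$ of the total Shapley value.*

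For $K,r\ge2$, the worst cases over faithful distributions are therefore as follows.

| Error | Order | Vanishes iff | For $K\asymp\sqrt p$ |
|---|---|---|---|
| One normalized importance | $\min(1,\lambda)$ | $Kr/p\to0$ | $r=o(p^{1/2})$ |
| Normalized vector, independent inputs | $\min(1,\lambda)$ | $Kr/p\to0$ | $r=o(p^{1/2})$ |
| Normalized vector, general inputs | $\min(1,\lambda\sqrt r)$ | $Kr^{3/2}/p\to0$ | $r=o(p^{1/3})$ |
| Fraction of a Shapley value lost | $\min(1,\lambda r)$ | $Kr^2/p\to0$ | $r=o(p^{1/4})$ |

## 4 Local MDI importances

Fix an instance $x$ of positive probability. Its local importance $\mathrm{Imp}^K_m(x)$ is the expected value of $H(Y\mid t)-H(Y\mid t,X_m=x_m)$ at the node $t$ where the branch of $x$ splits on $m$. A tree without such a node contributes zero.

Let $\phi_m(x)$ be the Shapley value of the game $S\mapsto H(Y)-H(Y\mid X_S=x_S)$. Sutera et al. (2021) showed that $\mathrm{Imp}^1_m(x)=\phi_m(x)$.

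**Theorem 4 (Local MDI for every $K$).** *If $K=1$ or the distribution is faithful, then for all such $x$ and all $m$,*
$$|\mathrm{Imp}^K_m(x)-\phi_m(x)|\le\lambda\sqrt r\,\log_2|\mathcal Y|,$$
*where $\mathcal Y$ is the output alphabet. Conversely, for all $2\le r\le p$ and $2\le K\le p$, there is a faithful distribution with independent binary inputs, a binary output and $r$ relevant variables for which the left side is at least $c_0\min(1,\lambda\sqrt r)$ at some $x$ and $m$.*

Independence of the inputs thus removes the factor $\sqrt r$ for global importances, but not for local ones.

## 5 Discussion and related works

The closest results are the formula of Louppe et al. (2013) for $K=1$ and its Shapley interpretation by Sutera et al. (2021). For $K>1$, it was known that importances sum to $I$ and vanish on irrelevant variables (Louppe et al., 2013), and that they are positive on strongly relevant variables (Sutera et al., 2018). These facts do not bound the distance to $\phi$. Scornet (2023) computes the limiting MDI of greedy trees in additive regression models with independent inputs. There the game is additive, so the order of the variables plays no role.

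Soonaye, Pinot and Scornet (2026) study linear models with independent uniform inputs. They bound the MDI of depth-limited forests for every $K$ and show that noise variables can weaken masking. They use the hypergeometric law of the number of relevant candidates, which also enters our proof of Theorem 2. Our results quantify this weakening for fully developed trees, allowing interactions and dependence, and show when it is strong enough to recover Shapley values.

Several of our tools have classical counterparts. Averages of marginal contributions over non-uniform orders are the random-order values of Weber (1988). The telescoping in Lemma 1 parallels the performance difference lemma of Kakade and Langford (2002). Lemma 2 uses the multilinear extension of Owen (1972), and the walk of Lemma 3 is a Doob transform.

Ibinson, Linden and Winter (2007) used secret sharing to approximate arbitrary monotone set functions by relative entropies. Our lower bounds use the same principle with a different, binary construction. The sensitivity of Shapley values to the balance between two complementary groups goes back to the glove market of Shapley and Shubik (1969).

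## 6 Conclusion

The link between MDI and Shapley values survives greedy variable selection in sparse problems, and we have determined the order of sparsity required. Our analysis remains categorical and asymptotic in the sample size, and the constants are not optimized. The examples behind Theorem 3(b) and (c) have a rare class, so they concern importances relative to $I$. Sharp constants and threshold splits on continuous inputs are not addressed here.

## A Proofs

### A.1 Proof of Theorem 1

The chain rule for mutual information gives, for unused $i$,
$$v_t(S\cup\{i\})=g_i(t)+\sum_{c\in C_i(t)}v_c(S).\tag{1}$$
Let $\phi(t)$ be the Shapley vector of $v_t$ and $e_i$ the $i$th unit vector. Define
$$W^i(t)=g_i(t)e_i+\sum_{c\in C_i(t)}\phi(c),\qquad d(t)=\sum_{i\in R(t)}\big(q_i(t)-\bar q(t)\big)\big(W^i(t)-\phi(t)\big).$$

**Lemma 1.**

- *(i) If $c\in C_i(t)$, then $R(c)\subseteq R(t)\setminus\{i\}$.*
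- *(ii) $W^i(t)=\phi(t)$ for unused $i\notin R(t)$, and $\sum_{i\in R(t)}(W^i(t)-\phi(t))=0$.*
- *(iii) $\mathrm{Imp}^q-\phi=\mathbb E\sum_{t\in T}d(t)$.*

*Proof.* (i) By (1), the marginal contribution of $j$ to $S\cup\{i\}$ in $v_t$ is the sum of its marginal contributions to $S$ in the games $v_c$. These are nonnegative, so they all vanish if $j\notin R(t)$. The variable $i$ is constant in $c$, hence null.

(ii) Take a uniform order and move $i$ to the front. By (1), the mean vector of marginal contributions in $v_t$ becomes $W^i(t)$. Only the relative order of $R(t)$ affects these contributions. This relative order is unchanged if $i\notin R(t)$, and it remains uniform if $i$ is drawn uniformly from $R(t)$.

(iii) Leaves have $\phi(t)=0$. Hence $\sum_{t\in T}(W^{i_t}(t)-\phi(t))$ telescopes to the MDI vector of the tree minus $\phi$. Take expectations and apply (ii). ∎

**Lemma 2.** *For every $m$, $|d_m(t)|\le2\varepsilon(t)\bar q(t)J(t)$. For independent inputs, the same bound holds for $\|d(t)\|_1$.*

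*Proof.* Omit $t$ from the notation and put $D_m=\sum_{i\in R}|W^i_m-\phi_m|$, so that $|d_m|\le\varepsilon\bar qD_m$. If $m\notin R$, then $D_m=0$.

Let $m\in R$. Generate a uniform order from independent uniform arrival times in $[0,1]$. Given that $m$ arrives at time $y$, its predecessor set $S$ contains each other variable independently with probability $y$. For $i\ne m$, we have $W^i_m-\phi_m=\alpha_i-\beta_i$, where
$$\alpha_i=\mathbb E[v(S\cup\{i,m\})-v(S\cup\{m\})]\ge0,\qquad \beta_i=\mathbb E[v(S\cup\{i\})-v(S)]\ge0.$$

For a monotone set function $f$ with values in $[0,J]$, differentiating $F(y)=\mathbb E[f(S)\mid y]$ gives
$$\sum_{i\ne m}\mathbb E[f(S\cup\{i\})-f(S)\mid y]=(1-y)F'(y).$$
The integral of the right side over $[0,1]$ is at most $J$. Thus $\alpha=\sum\alpha_i$ and $\beta=\sum\beta_i$ are at most $J$. By Lemma 1(ii), $W^m_m-\phi_m=\beta-\alpha$. Therefore
$$D_m\le\alpha+\beta+|\alpha-\beta|\le2J.$$

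Independent inputs remain independent given $t$. In that case $I(Y;X_m\mid X_S,t)=I((Y,X_S);X_m\mid t)$ is nondecreasing in $S\not\ni m$, so $W^i_m\ge\phi_m$ for $i\neq m$. Lemma 1(ii) then gives $D_m=2(\phi_m-g_m)\le2\phi_m$, and so $\sum_mD_m\le2J$. ∎

Define the *information walk* as follows. It starts at the root. At a node $t$, it draws $i$ from $q(t)$. It then stops with label $i$ with probability $g_i(t)/J(t)$, or moves to $c\in C_i(t)$ with probability $J(c)/J(t)$. These probabilities sum to one by (1). Only the draw of $i$ depends on the rule.

**Lemma 3.** *The walk visits $t$ with probability $\Pr(t\in T)J(t)/I$. It stops with label $m$ with probability $\mathrm{Imp}^q_m/I$.*

*Proof.* Along the path to $t$, the selection probabilities multiply to $\Pr(t\in T)$ and the ratios of $J$ telescope. For the second claim, multiply by $q_m(t)g_m(t)/J(t)$ and sum over $t$. ∎

Call a step *relevant* if it selects a variable of $R(t)$. At $t$, this has probability $Q(t)$. By Lemma 1(i), for each $n$ the walk makes at most one relevant step from a node with $n(t)=n$. Let $\hat\varepsilon_n\le\varepsilon_n$ be the imbalance at that node, or zero if there is no such step.

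*Part (a).* Lemmas 1–3 give
$$\frac{|\mathrm{Imp}^q_m-\phi_m|}{I}\le\mathbb E\sum_{t\text{ visited}}Q(t)\frac{2\varepsilon(t)}{n(t)}=\sum_n\frac{2\,\mathbb E\hat\varepsilon_n}{n}.\tag{2}$$
For independent inputs, the same computation bounds the $\ell_1$ norm.

*Part (b).* Let $q^\circ$ be the rule equal to $\bar q(t)$ on $R(t)$ and to $q_i(t)$ elsewhere. By Lemma 1(iii), its MDI is $\phi$. Measuring the Kullback–Leibler divergence in nats and bounding it by the chi-square divergence,
$$\mathrm{KL}\big(q(t)\,\|\,q^\circ(t)\big)\le Q(t)\varepsilon(t)^2.$$
By the chain rule, the divergence between the trajectory laws of the two walks is at most $\sum_n\mathbb E\hat\varepsilon_n^2$. The label is a function of the trajectory, so Lemma 3 and Pinsker's inequality give
$$\frac{\|\mathrm{Imp}^q-\phi\|_1}{I}\le\Big(2\sum_n\mathbb E\hat\varepsilon_n^2\Big)^{1/2}.\tag{3}$$

*Part (c).* The likelihood ratio of a trajectory under $q$ and $q^\circ$ is the product of $q_i(t)/\bar q(t)$ over its relevant steps. It lies between
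$$\prod_n(1-\hat\varepsilon_n)_+\quad\text{and}\quad\prod_n(1+\hat\varepsilon_n).\tag{4}$$
Sum over the trajectories with label $m$. ∎

### A.2 Proof of Theorem 2

For $K=1$ the imbalance is zero. Otherwise, consider one draw at a node with $n$ relevant variables. Given that $i\in R(t)$ is a candidate, let $a_i$ be its probability of winning, and let $L$ be the number of other relevant candidates. The law of $L$ does not depend on $i$, and its mean is $\delta=\kappa(n-1)$.

By faithfulness, $i$ wins if $L=0$. Hence $1-\delta\le a_i\le1$. Also, some relevant variable wins exactly when at least one is drawn, so
$$\sum_{i\in R(t)}\frac Kp\,a_i=n\,\frac Kp\,\mathbb E\frac1{1+L}.$$
By Jensen's inequality, the average $\bar a$ of the $a_i$ lies in $[1/(1+\delta),1]$.

Redrawing multiplies all winning probabilities by a common factor. Thus $q_i(t)/\bar q(t)=a_i/\bar a\in[1-\delta,1+\delta]$, and Theorem 1 applies with $\varepsilon_n=\kappa(n-1)$. For $r=1$ all its sums are empty. For $r\ge2$,
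$$\sum\frac{2\varepsilon_n}n\le2\lambda,\qquad 2\sum\varepsilon_n^2=\frac{\kappa^2r(r-1)(2r-1)}3\le\lambda^2r,\qquad\sum\varepsilon_n=\frac{\lambda r}2.$$
These give (a), (b) and (c). ∎

### A.3 Proof of Theorem 3

In all examples, $X_{r+1},\dots,X_p$ are fair bits independent of everything else.

**Step 1: a race.** Take disjoint groups $A,B\subseteq[r]$ and quotas $1\le h_A\le|A|$ and $1\le h_B\le|B|$. For $0<\eta<1/r$ and $S\subseteq[r]$, put
$$u(S)=\mathbf 1\{|S\cap A|\ge h_A,\ |S\cap B|\ge h_B\}+\eta\sum_{i\in S}(r+1-i).$$
For each $S$, the marginal contributions of the remaining players are positive and distinct. As long as neither quota is reached, they decrease with the index.

Say that a group *wins* if it reaches its quota first. The jump of the indicator is always credited to a member of the losing group.

**Step 2: a binary distribution for this game.** Let $P(Y=1)=\pi$. If $Y=1$, set $X_1=\dots=X_r=1$. If $Y=0$, let the set $\{i\le r:X_i=1\}$ equal $U$ with probability proportional to $M^{-u(U)}$, where $M>1$.

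Put $\mu_S=P(X_S=\mathbf 1\mid Y=0)$. Since $u$ is monotone and $u(\emptyset)=0$,
$$2^{-r}M^{-u(S)}\le\mu_S\le2^rM^{-u(S)}.$$
With $b=(1-\pi)\mu_S$, as $\pi\to0$,
$$P(X_S=\mathbf 1)\,H(Y\mid X_S=\mathbf 1)=\pi\log_2\Big(1+\frac b\pi\Big)+b\log_2\Big(1+\frac\pi b\Big)=\pi\Big(\log_2\frac e\pi+\log_2\mu_S+o(1)\Big).$$
Every node with a condition $X_i=0$, $i\le r$, is pure. Letting first $\pi\to0$ and then $M\to\infty$, the gain of $i\in[r]\setminus S$ at the node $X_S=\mathbf 1$ is therefore
$$\pi\log_2M\,\big(u(S\cup\{i\})-u(S)+o(1)\big).$$
Conditions on noise variables multiply all gains by a common factor. For suitable $M$ and $\pi$, the distribution is thus faithful, has $r$ relevant variables, and ranks the gains exactly as $u$ ranks marginal contributions.

Let $\rho_K$ be the probability that $A$ wins along the branch $X_{[r]}=\mathbf 1$. Until the race is decided, gains are ranked by index, so $\rho_K$ does not depend on $\pi$, $M$ or $\eta$. Finally let $\eta\to0$. Since $\mathrm{Imp}^1=\phi$,
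$$\frac1I\sum_{m\in B}\mathrm{Imp}^K_m\to\rho_K,\qquad\frac1I\sum_{m\in B}\phi_m\to\rho_1.\tag{5}$$
The corresponding limits for $A$ are $1-\rho_K$ and $1-\rho_1$.

**Step 3: the effect of rank.** The relevant variable with the $j$th largest gain is selected with probability $q_{(j)}$ proportional to $\binom{p-j}{K-1}$. Hence
$$q_{(j+1)}=\Big(1-\frac{K-1}{p-j}\Big)_+q_{(j)}\le e^{-\kappa}q_{(j)}.\tag{6}$$

**Step 4: part (a).** Take $A=\{1\}$, $B=\{r\}$ and unit quotas, so that $\rho_1=1/2$. Given that the race is decided at a node with $n$ relevant variables, (6) shows that $A$ wins with probability at least $\frac12+\frac12\tanh(\kappa(n-1)/2)$.

Until then, each relevant split selects variable $1$ with probability at least $1/n$. The race is therefore decided at some $n>\lceil r/2\rceil$ with probability at least $1-\lceil r/2\rceil/r\ge1/3$. Thus
$$\rho_K-\rho_1\ge\tfrac16\tanh(\lambda/4).$$

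To obtain independent inputs, replace Step 2 by the following construction. Take independent fair bits as inputs and write $X_0=X_1\oplus X_r$. Let $Y=(\iota,X_\iota)$, where the independent index $\iota\in\{0,\dots,r\}$ has weight $1$ at $0$ and weight $\eta(r+1-i)$ at $i\ge1$. At every node, the gains are exactly proportional to the marginal contributions of $u$. The law is faithful and (5) holds again, which proves (a).

**Step 5: comparison with an urn.** From now on, let $s=\lfloor r/2\rfloor$, $A=\{1,\dots,s\}$ and $B=\{s+1,\dots,2s\}$. Suppose the race is undecided, with $a$ unused variables in $A$ and $b$ in $B$.

By (6) and convexity, $A$ has total selection probability at least $a\,e^{\kappa(a+1)/2}q_{(a+1)}$, while $B$ has at most $b\,q_{(a+1)}$. Since $a\ge s-h_A+1$, the odds of $A$ against $B$ are at least $wa/b$, where
$$w=e^{\kappa(s-h_A+2)/2}.$$

Compare the successive selections from $A\cup B$ with an urn, sampled without replacement, whose odds are exactly $wa/b$. Couple them so that, when their counts agree and the urn selects $A$, the tree does too. Until the tree's race is decided, its count for $A$ never falls behind. So $A$ wins in the tree whenever it wins in the urn.

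The urn is generated by independent exponential clocks, of rate $w$ in $A$ and rate $1$ in $B$. Let $\tau_h=\sum_{l=0}^{h-1}E_l/(s-l)$ with independent standard exponentials $E_l$, and let $\tau'$ be an independent copy. Then
$$\rho_K\ge\Pr(\tau_{h_A}<w\tau'_{h_B}),\qquad\rho_1=\Pr(\tau_{h_A}<\tau'_{h_B}).\tag{7}$$

**Step 6: part (b).** Let $h_A=h_B=h$ with $s/4\le h\le\lceil s/2\rceil$. Then $\ln w\ge\lambda/8$, $\mathbb E\tau_h\ge1/4$ and $\operatorname{Var}\tau_h\le4/s$.

By Chebyshev's inequality, $\ln\tau_h$ lies with probability at least $1/2$ in an interval of length $C/\sqrt s$, with $C$ absolute. This is direct for $s\ge512$, and enlarging $C$ covers the finitely many other pairs $(s,h)$.

Cut this interval into $\ell=\lfloor C/(\sqrt s\ln w)\rfloor+1$ pieces shorter than $\ln w$. By Cauchy–Schwarz, $\ln\tau_h$ and $\ln\tau'_h$ fall in the same piece with probability at least $1/(4\ell)$. By (7) and symmetry,
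$$\rho_K-\rho_1\ge\tfrac12\Pr\big(|\ln\tau_h-\ln\tau'_h|<\ln w\big)\ge\frac1{8\ell}\ge c_1\min(1,\lambda\sqrt r)\tag{8}$$
for an absolute $c_1>0$. With (5), this proves (b).

**Step 7: part (c).** Take $h_A=1$ and $h_B=s$. Then $B$ wins only if all its members precede all those of $A$. The urn comparison gives
$$\frac{1-\rho_K}{1-\rho_1}\le\prod_{b=1}^s\frac{b+s}{b+ws}\le\Big(\frac2{1+w}\Big)^s\le w^{-s/2}=e^{-\kappa s(s+1)/4}<e^{-\lambda r/16},$$
because $s(s+1)>r(r-1)/4$. By (5), close enough to the limit, some $m\in A$ satisfies (c).

**Step 8: the last assertion.** If $\lambda\sqrt r\to\infty$, then $r\to\infty$, since $\lambda\le r$. Choose integers $\Delta$ with $\sqrt s\ll\Delta\ll s\min(1,\lambda)$, and set $h_B=\lceil s/2\rceil$ and $h_A=h_B+\Delta$.

Both times in (7) have variance $O(1/s)$. In probability, therefore,
$$\tau'_{h_B}\to\ln2,\qquad \frac s\Delta\,(\tau_{h_A}-\tau'_{h_B})\to2.$$
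Eventually $w-1\ge\lambda/9\gg\Delta/s$. Hence $\rho_1\to0$ and $\rho_K\to1$, and (5) proves the assertion for the group $B$. ∎

### A.4 Proof of Theorem 4

*Upper bound.* On nodes containing $x$, use the game
$$S\mapsto H(Y\mid t)-H(Y\mid t,X_S=x_S).$$
It satisfies (1), with the local entropy decrease as gain and with only the child containing $x$ retained. Variables outside $R(t)$ are null in this game, because conditional independence leaves the conditional law of $Y$ unchanged. The proofs of Lemma 1(ii) and (iii) therefore apply, and show that $q^\circ$ has local MDI $\phi_m(x)$.

The chain-rule argument for (3) also applies to the branch of $x$. Its laws under the $K$-rule and under $q^\circ$ are thus at $\ell_1$ distance at most $\lambda\sqrt r$. On any branch, the contribution of $m$ has absolute value at most $\log_2|\mathcal Y|$. The bound follows.

*Lower bound.* Consider the random order of $[r]$ produced by the $K$-rule when gains are always positive and ranked by index. Write $\mathbb E_K$ for its expectation, and take $A$ and $B$ as in Step 5.

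Let $\mathcal H$ be the set of integers in $[s/4,\lceil s/2\rceil]$, so that $|\mathcal H|\ge s/4$. Set $f(S)=1$ if, for some $h\in\mathcal H$,
$$|S\cap(A\cup B)|=2h-1\quad\text{and}\quad|S\cap A|\ge h,$$
and set $f(S)=0$ otherwise. Then $\sum_{m\in A\cup B}f(S_m)$ counts the $h\in\mathcal H$ for which $A$ wins the race with quotas $(h,h)$. By (8), some $m$ satisfies
$$\mathbb E_Kf(S_m)-\mathbb E_1f(S_m)\ge\tfrac{c_1}8\min(1,\lambda\sqrt r).\tag{9}$$

Choose an injective map $G:2^{[r]}\to(0,1)$ such that, for $S\not\ni m$, the value $G(S)$ is close to $1/2$ and $G(S\cup\{m\})$ is close to $(1-f(S))/2$. Take independent inputs with $P(X_i=1)=\theta^i$ for $i\le r$, and let
$$P(Y=1\mid X)=G(\{i\le r:X_i=1\}).$$

Consider a node $t$, and let $S$ be the set of variables of $[r]$ that it fixes to one. As $\theta\to0$, we have $P(Y=1\mid t)\to G(S)$. For unused $i\le r$, the ratio $I(Y;X_i\mid t)/\theta^i$ tends to the divergence of $\mathrm{Bernoulli}(G(S\cup\{i\}))$ from $\mathrm{Bernoulli}(G(S))$, which is positive and finite.

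For small $\theta$, the law is therefore faithful and gains are ranked by index. At $x=\mathbf 1$, the local contribution of $m$ is arbitrarily close to $f(S_m)$. Inequality (9) completes the proof. ∎

## B Examples

**Example 1 (Faithful distributions).**

- Fix alphabets of size at least two, and let the last $p-r$ inputs be jointly independent of $(X_1,\dots,X_r,Y)$. For unused $i\le r$, the equality $g_i(t)=0$ imposes a nontrivial polynomial equation on the law of that vector. There are finitely many such equations, so Lebesgue-almost every law is faithful.
- If the inputs are independent given $Y$, then for $i\notin S$,
$$I(Y;X_i\mid X_S,t)=H(X_i\mid X_S,t)-H(X_i\mid Y,t)\le I(Y;X_i\mid t).$$
Zero gain therefore implies irrelevance at $t$.
- Let the inputs be independent, $Y$ binary, and $P(Y=1\mid x)$ nondecreasing in each coordinate. If $g_i(t)=0$, the nonnegative increments of this function in $x_i$ have mean zero on $t$, so they vanish on $t$. By independence, $i\notin R(t)$.

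**Example 2 (Without faithfulness).** Let $Y=X_1\oplus X_2$ with independent inputs, $P(X_1=1)=1/2$ and $P(X_2=1)=1/4$. Break ties uniformly. Then
$$\phi_2=H(X_2)/2,\qquad\mathrm{Imp}^K_2=H(X_2)\Pr(1\text{ precedes }2).$$

While both variables are unused, $X_1$ has positive gain and wins a draw with probability $K/p$. The gain of $X_2$ is zero. During the first $\lfloor p/2\rfloor$ draws it is tied with at least $p/2-1$ unused noise variables, so it wins a draw with probability at most $2/p$. Hence
$$\Pr(2\text{ precedes }1)\le2/K+(1-K/p)^{\lfloor p/2\rfloor}.$$
For $K=\lfloor\sqrt p\rfloor$ and $p\to\infty$, we get $\mathrm{Imp}^K_2\to2\phi_2$, although $r=2$ and $\lambda\to0$.

For an arbitrary distribution, let $\gamma$ be the probability that the information walk visits a node where a relevant variable has zero gain. Replace $q$ by $q^\circ$ at these nodes. The new rule satisfies the imbalance bound of Appendix A.2, and the two walks can be coupled until the first such visit. Thus every distribution satisfies
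$$|\mathrm{Imp}^K_m-\phi_m|\le(2\lambda+\gamma)I,\qquad\|\mathrm{Imp}^K-\phi\|_1\le(\lambda\sqrt r+2\gamma)I.$$

## C Generalization to draws among unused variables

**Theorem 5.** *Suppose that each node draws $\min(K,N)$ candidates among its $N$ unused variables. Then all lower bounds in Theorems 3 and 4 hold unchanged. All upper bounds in Theorems 2 and 4 hold with $6\lambda$ in place of $\lambda$.*

*Proof.* For $K=1$ or $r=1$ the imbalance is zero, so assume $K,r\ge2$. Since $(\min(K,N)-1)/(N-1)\ge\kappa$ for $N\ge2$, the inequality $q_{(j+1)}\le e^{-\kappa}q_{(j)}$ of (6) remains true. The lower bounds follow as before.

For the upper bounds, give a node the state $(n,z)$, where $n=n(t)$ and $z=N-n$. The argument of Appendix A.2 gives, for $n\ge2$,
$$\varepsilon(t)\le\delta(n,z):=\frac{(K-1)(n-1)}{z+n-1}.$$
By faithfulness, $1-Q\le(z/N)^2$, and therefore
$$2n(1-Q)\le zQ.\tag{10}$$

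View each step in two stages. First the state becomes $(n-1,z)$ with probability $Q$, and $(n,z-1)$ otherwise. Then passing to a child may make some relevant variables null, which lowers $n$ and raises $z$.

This description holds for the information walk and for the branch of $x$. It also holds for the walk of $q^\circ$ conditioned on a label $m$ with $\phi_m>0$. Indeed, that walk selects $i$ with probability $q^\circ_i(t)W^i_m(t)/\phi_m(t)$, and these probabilities sum to $Q$ over $R(t)$ by Lemma 1(ii).

*Second moments.* Let $\Phi(n,z)=n/((z+1)(z+2))$. The two possible first stages multiply $\Phi$ by $1-1/n$ and $1+2/z$, and the second stage cannot increase it. By (10), $\Phi$ is a nonnegative supermartingale. Also,
$$\delta(n,z)^2\le2(K-1)^2(n-1)\,\Phi(n-1,z).$$
If $\lambda\le1/2$, then $p-r+1\ge(p-1)/2$, so the initial value of $\Phi$ is at most $4r/(p-1)^2$. Stopping after the first stage of the relevant step made with $n(t)=n$ yields
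$$\mathbb E\hat\varepsilon_n^2\le8\kappa^2r(n-1).$$
Summing and using Cauchy–Schwarz,
$$\sum\frac{2\,\mathbb E\hat\varepsilon_n}{n}\le12\lambda,\qquad2\sum\mathbb E\hat\varepsilon_n^2\le16\lambda^2r,\qquad\sum\mathbb E\hat\varepsilon_n\le3\lambda r.$$

By (2) and (3), the first two inequalities give (a), (b) and the local bound. The ratio $\mathrm{Imp}^K_m/\phi_m$ is the mean likelihood ratio under the conditioned walk, so the third inequality and (4) give the lower half of (c). For $\lambda>1/2$, all these bounds with $6\lambda$ are trivial.

*Upper half of (c).* Let $\Psi(n,z)=\prod_{j=2}^n(1+2\delta(j,z))$. Along the conditioned walk, consider $\Psi$ times the product of $1+\varepsilon(t)$ over the relevant steps already made. This quantity is constant once $n\le1$.

For $n\ge2$, put $\xi=2\delta(n,z)/(1+2\delta(n,z))$. A relevant first stage multiplies the quantity by at most $1-\xi/2$. Since $\delta(j,z)$ is nondecreasing in $j$, the other first stage multiplies it by at most
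$$\prod_{j=2}^n\Big(1+\frac{\xi}{z+j-2}\Big)\le1+\xi\,\frac{n-1}z.$$
The last inequality holds because the product is convex in $\xi\in[0,1]$ and telescopes at $\xi=1$. The second stage cannot increase $\Psi$.

By (10), the quantity is a supermartingale. Using (4) and $\delta(j,p-r)\le\lambda$ for $j\le r$,
$$\mathrm{Imp}^K_m/\phi_m\le\Psi(r,p-r)\le e^{2\lambda r}.$$
If $\phi_m=0$, then $m$ is null and $\mathrm{Imp}^K_m=0$. ∎
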